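\documentclass[10pt,reqno]{amsart}

\usepackage{amsmath,amsfonts,amssymb}
\usepackage{hyperref}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\RN}{\mathbb{R}}
\newcommand{\FF}{\mathbb{F}_2}
\newcommand{\R}{\mathcal{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Cc}{\mathcal{C}_{\mathrm{c}}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\MIN}{\mathcal{MIN}}
\newcommand{\CRIT}{\mathcal{CRIT}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bp}{\mathbf{p}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\inte}{int}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{question}{Question}

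\begin{document}

\title[Computability of Critical Points]{Computability of Critical Points in Iterative Optimization on Turing Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary 03D78, 90C26; Secondary 65K05, 54C55}
\keywords{Computability, critical point, Gauss--Seidel method, Kurdyka--{\L}ojasiewicz inequality, multiconvex optimization, Turing machine}

\begin{abstract}
This paper asks whether the goal of local optimization, finding some critical point of a smooth function, can always be met on a Turing machine with a prescribed error bound.
The answer is negative, already for a function of three variables that is polynomial-time computable, strongly convex in each variable, and has only global minimizers as critical points.
Every Gauss--Seidel step for this function is computable, and the iterates approach the set of minimizers from every initialization.
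Nevertheless, no critical point is computable, and no deterministic or probabilistic algorithm can guarantee a prescribed distance from the critical set.
Moreover, the global minimization of arbitrary continuous functions in any dimension reduces to finding a critical point of a smooth function with these convexity and landscape properties.
Two positive results delimit this behavior.
First, convexity in each block of variables guarantees a computable critical point exactly when the largest block omits at most one variable.
Second, a computable minimizer exists whenever the Kurdyka--{\L}ojasiewicz inequality holds at one minimizer, even with a non-computable desingularizing function.
The latter follows from a general theorem: computable points are dense in every effectively closed compact neighborhood retract in Euclidean space.
\end{abstract}

\maketitle

% =====================================================================
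\section{Introduction}
\label{sec:Intro}

Nonconvex problems in signal processing, communications, and machine learning are seldom solved by a global search.
Given a problem
\begin{equation}
\label{equ:Problem}
	\min_{\bx\in\R} f(\bx)
\end{equation}
with a smooth function $f$ on a rectangle $\R\subset\RN^m$, one usually runs a local method and accepts any critical point as a solution.
If $f$ is convex in each of several blocks of variables, a standard choice is the block Gauss--Seidel method, and its convergence theory promises precisely a critical point \cite{Grippo,XuYin}.
A digital computer has to stop after finitely many steps.
It solves the problem \emph{under a performance guarantee} if, on input $M\in\NN$, it returns a vector within distance $2^{-M}$ of a solution.

For global minimizers, such a guarantee is known to be unattainable in general.
Specker \cite{Specker} found a computable function on an interval without a computable minimizer, and obstructions for optimizers in information theory are given in \cite{BSP,LBK}.
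Boche, Pohl, and Poor \cite{BPP} examined the Gauss--Seidel method from this point of view.
They constructed two functions of two variables that are convex in each variable and have only global minima.
For the first, the $\arg\min$-step is not computable.
For the second, the minimizers that are reachable along one of the coordinates are not computable.
Both functions do possess computable minimizers, and so the failure is attributed in \cite{BPP} to the coordinate-wise strategy: another algorithm would succeed.

This leaves a more basic question.
Is there always \emph{some} algorithm that succeeds, if any critical point is accepted and the algorithm may be tailored to $f$?
Specker's theorem does not decide this, because a smooth computable function on an interval always has a computable critical point.
We prove the following.
\begin{itemize}
\item
There is a polynomial-time computable $\C^\infty$ function of three variables that is strongly convex in each variable and has \emph{no computable critical point}.
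All its critical points are global minimizers and all Gauss--Seidel steps are computable.
No algorithm approximates its critical set under a performance guarantee (Theorem~\ref{thm:Main}).
\item
On Turing machines, local optimization of such functions is as hard as global optimization of arbitrary continuous functions (Theorem~\ref{thm:Reduction}).
\item
Examples of this kind exist exactly for those block structures in which at least two variables lie outside the largest block (Corollary~\ref{cor:Blocks}).
In particular, they cannot occur in the two-variable setting of \cite{BPP}.
\item
In every dimension, a computable minimizer exists if some continuous iteration converges locally uniformly to minimizers, and in particular under the Kurdyka--{\L}ojasiewicz inequality.
Neither the iteration nor its rate has to be computable (Theorems~\ref{thm:KL} and~\ref{thm:Retract}).
\end{itemize}

The closest earlier work on the negative side concerns fixed points.
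Orevkov \cite{Orevkov} and Baigger \cite{Baigger} constructed computable maps of the square without computable fixed points, and Kihara \cite{Kihara} found a contractible effectively closed planar set without computable points.
Brattka, Le~Roux, Miller, and Pauly \cite{BLMP} proved that finding a point of a connected planar set, or a Brouwer fixed point in the square, is as hard as weak K\H{o}nig's lemma.
Our folding of discs in Section~\ref{sec:Encoding} is a polynomial version of the idea behind their inverse limit construction.
Those results concern sets and general continuous maps.
Here the map has to come from a smooth potential, and this potential must not create a single additional saddle point or local extremum.
Building smooth functions from nested sublevel sets is also the method of Bolte and Pauwels \cite{BoltePauwels} in the convex case.
Hardness results for approximate critical points, such as \cite{FGHS,AhmadiHall}, concern the running time for problems that are algorithmically solvable.

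On the positive side, computable points were known to exist in effectively closed sets that are convex \cite{LeRouxZiegler}, cells \cite{Miller}, or topological manifolds and polyhedra \cite{IljazovicValidzic}.
Certifying points by topological invariants goes back to \cite{Miller} and is developed in \cite{AmirHoyrup}.
Theorem~\ref{thm:Retract} covers all these classes of compact sets in $\RN^m$ and does not require any Euclidean piece in the set.
To our knowledge it is new.

Section~\ref{sec:Notation} collects the required facts from computable analysis, and Section~\ref{sec:Local} states the questions precisely.
Section~\ref{sec:Critical} treats critical points and Section~\ref{sec:Minimizers} treats the existence of computable minimizers.
Sections~\ref{sec:Extensions} and~\ref{sec:Summary} contain extensions and a summary.
An auxiliary function is constructed in the appendix.

% =====================================================================
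\section{Notation and preliminaries}
\label{sec:Notation}

We let $\NN=\{0,1,2,\dots\}$ and write $\|\cdot\|$ for the Euclidean norm.
The closed disc of radius $s$ about the origin of $\RN^2$ is $B_s$.
Intervals are always non-degenerate.
A \emph{computable rectangle} is a product of compact intervals with computable endpoints, and a \emph{rational box} is a product of bounded open intervals with rational endpoints.
A \emph{rational polynomial} is a polynomial with rational coefficients.

\subsection{Computability analysis}

We use the standard notions of \cite{PourEl,Weihrauch}, and those of \cite{Ko} for polynomial time.
A \emph{representation} of $\bx\in\RN^m$ is a sequence of rational vectors $\bx_M$ with $\|\bx-\bx_M\|\le 2^{-M}$.
A \emph{description} of a continuous function on a rectangle is a sequence of rational polynomials that approximate it uniformly within $2^{-M}$.
A vector or function is \emph{computable} if a Turing machine produces a representation or description of it.
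We write $\Cc(\R)$ for the computable continuous functions on $\R$, and $\Cc^k(\R)$ for those with computable continuous partial derivatives up to order $k$.
A description of a $\C^\infty$ function consists of descriptions of all its partial derivatives, and $\Cc^\infty(\R)$ is defined accordingly.

\begin{definition}[Approximating sequence]
A sequence of rational vectors $\bx_M$ is an \emph{approximating sequence} for a set $X\subset\RN^m$ if $\dist(\bx_M,X)\le 2^{-M}$ for all $M\in\NN$.
\end{definition}

Every representation of a point of $X$ is an approximating sequence, but an approximating sequence need not converge.

\begin{definition}[Effectively closed set]
A set $K\subset\RN^m$ is \emph{effectively closed} if a Turing machine enumerates rational boxes whose union is $\RN^m\setminus K$.
\end{definition}

A property is \emph{semidecidable} if some Turing machine halts exactly on the inputs that have it.
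We need three standard facts.
\begin{enumerate}
\item[(F1)]
The minimum value of a continuous function on a computable rectangle can be computed from a description of the function.
Hence strict positivity on the rectangle is semidecidable, and the set of minimizers of a computable function is effectively closed.
\item[(F2)]
It is semidecidable whether a simplex with rational vertices is disjoint from a given effectively closed set. This follows from compactness.
\item[(F3)]
First-order statements over $\RN$ about given rational polynomials are decidable \cite{Tarski}.
\end{enumerate}

% =====================================================================
\section{Local optimization of smooth functions}
\label{sec:Local}

\subsection{Critical points and the Gauss--Seidel method}

Throughout, $\R=\R_1\times\dots\times\R_r\subset\RN^m$ is a computable rectangle with blocks $\R_\ell\subset\RN^{n_\ell}$, where $n_1+\dots+n_r=m$.
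The set of global minimizers of \eqref{equ:Problem} is $\MIN(f)$.
For $f\in\C^1(\R)$, it is contained in the set of \emph{critical points}
\begin{equation*}
	\CRIT(f)=\big\{\bx\in\R : \langle\nabla f(\bx),\by-\bx\rangle\ge0\ \text{for all}\ \by\in\R\big\}.
\end{equation*}
We call $f$ \emph{multiconvex} if it is convex in each block when the other blocks are fixed.
It is \emph{strongly multiconvex} if $f-\frac{\mu}{2}\|\cdot\|^2$ is multiconvex for some $\mu>0$.
For a multiconvex $f$, the critical points are exactly the points that cannot be improved by changing one block.

As in \cite{BPP}, an \emph{assignment function} $G_\ell$ maps the values of the other blocks to a minimizer of $f$ over the $\ell$th block.
The Gauss--Seidel method starts at $\bx^{(0)}\in\R$ and computes
\begin{equation}
\label{equ:GS}
	\bx_\ell^{(k+1)}=G_\ell\big(\bx_1^{(k+1)},\dots,\bx_{\ell-1}^{(k+1)},\bx_{\ell+1}^{(k)},\dots,\bx_r^{(k)}\big),
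	\qquad \ell=1,\dots,r.
\end{equation}
Strong multiconvexity removes the difficulty with the $\arg\min$-step found in \cite{BPP}.
The convergence statement in the next lemma is classical, cf.\ \cite{Grippo}.

\begin{lemma}
\label{lem:GS}
Let $f\in\C^1(\R)$ be strongly multiconvex.
Then its assignment functions are unique, continuous, and computable from a description of $f$.
For every $\bx^{(0)}\in\R$, the iterates \eqref{equ:GS} satisfy $\dist(\bx^{(k)},\CRIT(f))\to0$.
\end{lemma}

\begin{proof}
Moving a block by a distance $d$ from a block minimizer raises $f$ by at least $\mu d^2/2$.
This gives uniqueness, and continuity follows by compactness.
To evaluate $G_\ell$ within $2^{-M}$, search for a rational interior point of $\R_\ell$ whose value exceeds the block minimum by less than $\mu 2^{-2M-1}$.
This is possible by (F1).
The same inequality shows that the squared step lengths in \eqref{equ:GS} are summable.
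So every cluster point of the iterates is fixed by all block updates, and is therefore critical.
\end{proof}

\begin{question}
\label{q:Critical}
Does every multiconvex $f\in\Cc^\infty(\R)$ have a computable critical point, or at least a computable approximating sequence for $\CRIT(f)$?
Does it help if all critical points are global minimizers?
\end{question}

\subsection{The Kurdyka--{\L}ojasiewicz inequality}

Convergence of the whole sequence \eqref{equ:GS} is usually proved under the following hypothesis \cite{Kurdyka,ABS,XuYin}.
Let $N_\R(\bx)$ denote the normal cone of $\R$ at $\bx$.

\begin{definition}[KL property]
A function $f\in\C^1(\R)$ has the \emph{KL property} at $\widehat\bx\in\R$ if there are $\varepsilon,\tau>0$ and a continuous concave function $\varphi:[0,\tau)\to[0,\infty)$, with $\varphi(0)=0$ and a positive continuous derivative on $(0,\tau)$, such that
\begin{equation}
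\label{equ:KL}
	\varphi'\big(f(\bx)-f(\widehat\bx)\big)\,\dist\big(-\nabla f(\bx),N_\R(\bx)\big)\ge1
\end{equation}
for all $\bx\in\R$ with $\|\bx-\widehat\bx\|<\varepsilon$ and $0<f(\bx)-f(\widehat\bx)<\tau$.
\end{definition}

The resulting error bounds depend on $\varphi$, which need not be computable.
So it is not clear that the hypothesis has any algorithmic consequence.

\begin{question}
\label{q:KL}
Does the KL property, or the mere existence of a uniform convergence rate, imply that a computable minimizer exists?
\end{question}

% =====================================================================
\section{Algorithmic computability of critical points}
\label{sec:Critical}

\subsection{A function with no computable critical point}

The decisive condition on the block structure is
\begin{equation}
\label{equ:Blocks}
	m-\max_{1\le\ell\le r}n_\ell\ \ge\ 2 .
\end{equation}
It holds for coordinate-wise optimization in three or more variables, and for two blocks of at least two variables each.

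\begin{theorem}
\label{thm:Main}
Let $\R$ be a computable rectangle whose blocks satisfy \eqref{equ:Blocks}.
There is a function $f_*\in\Cc^\infty(\R)$ with the following properties.
\begin{enumerate}
\item $f_*$ is strongly multiconvex.
\item $\CRIT(f_*)=\MIN(f_*)$, this set lies in the interior of $\R$, and the minimum value is $0$.
\item $f_*$ and each of its partial derivatives are computable in polynomial time.
\item $\CRIT(f_*)$ has no computable approximating sequence. In particular, no critical point is computable.
\item There is no probabilistic Turing machine that, for every input $M$, outputs with probability at least $3/4$ a rational vector within $2^{-M}$ of $\CRIT(f_*)$.
\item From any approximating sequence for $\CRIT(f_*)$, one can compute a global minimizer of every $h\in\Cc([0,1]^d)$, for every $d\ge1$.
\end{enumerate}
\end{theorem}

\begin{remark}
For three scalar variables and a suitable cube, the function is
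\begin{equation*}
	f_*(x_1,x_2,x_3)=(x_1+x_2+x_3)^2+\eta\,g(x_1,x_2),
\end{equation*}
where $g$ is fixed and $\eta>0$ is any sufficiently small rational number.
So the behavior occurs arbitrarily close, in $\C^\infty$, to a convex quadratic function.
\end{remark}

Theorem~\ref{thm:Main} gives a negative answer to all parts of Question~\ref{q:Critical}.
It has the following consequence for the Gauss--Seidel method.

\begin{corollary}
\label{cor:GS}
The assignment functions of $f_*$ are unique and computable, and $\dist(\bx^{(k)},\MIN(f_*))\to0$ for every $\bx^{(0)}\in\R$.
However, for every computable $\bx^{(0)}$ and for Lebesgue almost every $\bx^{(0)}$, no Turing machine with access to the binary expansion of $\bx^{(0)}$ finds, for every $M$, an index $k$ with $\dist(\bx^{(k)},\MIN(f_*))\le2^{-M}$.
\end{corollary}

The construction is uniform in the problem that it encodes.

\begin{theorem}
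\label{thm:Reduction}
Let $\R$ be as in Theorem~\ref{thm:Main}.
There are two Turing machines with the following behavior.
Given $d\ge1$ and a description of any continuous $h:[0,1]^d\to\RN$, the first computes a description of a function $f\in\C^\infty(\R)$ with Properties~1 and~2 of Theorem~\ref{thm:Main}.
Given in addition any approximating sequence for $\CRIT(f)$, the second computes a representation of a global minimizer of $h$.
\end{theorem}

\begin{remark}
The reverse reduction is trivial, because global minimizers are critical.
So the two tasks are Weihrauch equivalent, in the terminology used in \cite{BLMP}.
\end{remark}

\subsection{Encoding a problem in nested discs}
\label{sec:Encoding}

Both theorems are proved by encoding the following classical separation problem.

\begin{definition}[Sign problem]
A \emph{sign problem} is an increasing sequence $\A=(A_n)_{n\in\NN}$ of finite subsets of $\NN\times\{-1,1\}$ whose union contains at most one pair $(i,\sigma)$ for each $i$.
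The pairs in this union are \emph{listed}.
A \emph{solution} is a map $\xi:\NN\to\{-1,1\}$ with $\xi(i)=\sigma$ for every listed pair $(i,\sigma)$.
\end{definition}

``Computable from $\A$'' will mean computable by one Turing machine that reads $\A$ as an oracle.

\begin{lemma}
\label{lem:Discs}
From a sign problem $\A$, one can compute rational polynomials $b_i:\RN^2\to\RN$ and bijections $\Phi_n:\RN^2\to\RN^2$, with $\Phi_n$ and $\Phi_n^{-1}$ given by rational polynomials, such that $\Phi_0$ is the identity,
\begin{equation}
\label{equ:Nested}
	\Phi_{n+1}(B_3)\subset\Phi_n(\inte B_1)\qquad\text{for all}\ n\in\NN,
\end{equation}
and $\sigma b_i>1$ on $K=\bigcap_n\Phi_n(B_3)$ for every listed pair $(i,\sigma)$.
\end{lemma}

Pairs may be listed arbitrarily late and in any order, and each time we must be able to shrink to a single disc.
The next notion keeps all these options available.

\begin{definition}[Rich family]
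Let $(a_i)_{i\in S}$ be a finite family of continuous real functions on a compact interval $J$.
The empty family is \emph{rich} on $J$.
A nonempty family is \emph{rich} on $J$ if, for all $i\in S$ and $\sigma\in\{-1,1\}$, there is a compact interval $J_{i,\sigma}\subset J$ on which $\sigma a_i>1$ and on which $(a_j)_{j\in S\setminus\{i\}}$ is rich.
\end{definition}

Richness is witnessed by finitely many strict inequalities on compact intervals.
It is therefore preserved by small uniform perturbations, and for rational polynomials on a rational interval it is decidable by (F3).
It is also preserved by affine changes of the variable.

\begin{lemma}
\label{lem:Fold}
Let $(a_i)_{i\in S}$ be rich on $J$, and let $I$ be a compact interval.
There are continuous maps $w:I\to J$ and $\beta:I\to\RN$ such that the family consisting of $(a_i\circ w)_{i\in S}$ and $\beta$ is rich on $I$.
\end{lemma}

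\begin{proof}
We use induction on $|S|$.
Choose pairwise disjoint compact intervals $I_\sigma$ and $I_{i,\sigma}$ in $I$, for $\sigma=\pm1$ and $i\in S$.
On $I_\sigma$, let $w$ be an affine map onto $J$ and let $\beta=2\sigma$.
Then $\sigma\beta>1$ there, and $(a_i\circ w)_{i\in S}$ is rich there.
On $I_{i,\sigma}$, take the maps that the induction hypothesis gives for the family $(a_j)_{j\ne i}$ on $J_{i,\sigma}$.
There $\sigma a_i\circ w>1$, and the remaining functions, including $\beta$, form a rich family.
Finally, extend $w$ and $\beta$ continuously to $I$, keeping the values of $w$ in $J$.
For $S=\emptyset$ only the intervals $I_\sigma$ occur, which starts the induction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:Discs}]
Let $I=[-\frac12,\frac12]$.
Before stage $n$, we have $\Phi_n$, the polynomials $b_0,\dots,b_{n-1}$, and a set $S_n\subset\{0,\dots,n-1\}$ of pending indices such that the functions
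\begin{equation*}
	a_i(s)=b_i(\Phi_n(s,0)),\qquad i\in S_n,
\end{equation*}
form a rich family on $I$.
We start with $S_0=\emptyset$.

Suppose first that $A_n$ contains a pair $(i,\sigma)$ with $i\in S_n$.
Take the one with the least $i$ and put
\begin{equation*}
	S'=S_n\setminus\{i\},\qquad U=\{\bz\in\inte B_1:\sigma b_i(\Phi_n(\bz))>1\}.
\end{equation*}
If there is no such pair, put $S'=S_n$ and $U=\inte B_1$.
In both cases $U$ is open, and there is a compact interval $J\subset I$ with $J\times\{0\}\subset U$ on which $(a_j)_{j\in S'}$ is rich.

For rational polynomials $w,\beta$ in one variable and a rational $\delta>0$, consider
\begin{equation*}
	\Theta(s,t)=\big(w(s)+\delta t,\ \delta s\big).
\end{equation*}
This map has the polynomial inverse $(u,v)\mapsto\big(v/\delta,\,(u-w(v/\delta))/\delta\big)$.
We search for a triple $(w,\beta,\delta)$ such that
\begin{enumerate}
\item[(a)] $\Theta(B_3)\subset U$, and
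\item[(b)] the functions $s\mapsto b_j(\Phi_n(\Theta(s,0)))$, $j\in S'$, together with $\beta$, are rich on $I$.
\end{enumerate}
Both conditions are decidable by (F3).

The search terminates.
Indeed, let $w_0,\beta_0$ be the continuous maps that Lemma~\ref{lem:Fold} gives for $(a_j)_{j\in S'}$ on $J$, and extend $w_0$ to a continuous map $[-3,3]\to J$.
Let $w$ and $\beta$ be uniformly close to $w_0$ and $\beta_0$, and let $\delta$ be small.
Then $\Theta$ is uniformly close on $B_3$ to the map $(s,t)\mapsto(w_0(s),0)$, whose image lies in the compact subset $J\times\{0\}$ of $U$.
This gives (a), and (b) follows from the stability of richness.

Now let $\Phi_{n+1}=\Phi_n\circ\Theta$ and $S_{n+1}=S'\cup\{n\}$, and define the polynomial $b_n$ by $b_n(\Phi_{n+1}(s,t))=\beta(s)$.
Condition (b) is the hypothesis for stage $n+1$, and (a) implies \eqref{equ:Nested}.

Let $(i,\sigma)$ be listed.
The index $i$ is pending from stage $i+1$ until this pair is selected.
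Each smaller index is selected at most once, so the pair is selected at some stage $n$.
Then (a) gives $\sigma b_i>1$ on $\Phi_{n+1}(B_3)\supset K$.
\end{proof}

\subsection{Proofs of the negative results}

Appendix~\ref{sec:Aux} turns the nested discs into a smooth function $g\ge0$ on $\RN^2$ whose zeros and whose critical points are exactly the points of $K$.
It remains to obtain convexity in each block.

\begin{lemma}
\label{lem:Lift}
Assume \eqref{equ:Blocks}.
From a sign problem $\A$, one can compute a description of a function $f\in\C^\infty(\R)$ with Properties~1 and~2 of Theorem~\ref{thm:Main}, rational polynomials $q_i$ on $\RN^m$, and integers $M_i$ such that, for every listed pair $(i,\sigma)$,
\begin{equation}
\label{equ:Decode}
	\dist(\bx,\CRIT(f))\le2^{-M_i}\quad\text{implies}\quad\sigma q_i(\bx)>0 .
\end{equation}
If $\A$ is computable, then $f$ also has Property~3.
\end{lemma}

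\begin{proof}
Take $b_i$, $\Phi_n$, and $K$ from Lemma~\ref{lem:Discs}, and take $g$ and $C_0$ from Lemma~\ref{lem:Aux}.
Let $P$ be the $(m-2)\times m$ Vandermonde matrix with entries $P_{jk}=k^{j-1}$.
Any $m-2$ of its columns are linearly independent.
By \eqref{equ:Blocks}, $P$ is thus injective on the coordinate subspace of each block.
Choose a rational $2\times m$ matrix $Q$ that completes $P$ to an invertible matrix, and a rational interior point $\ba$ of $\R$.
After multiplying $P$ and $Q$ by a large integer, the set
\begin{equation*}
	Z=\{\bx:\|P(\bx-\ba)\|\le1,\ \|Q(\bx-\ba)\|\le3\}
\end{equation*}
lies in the interior of $\R$.
Define
\begin{equation}
\label{equ:f}
	f(\bx)=\|P(\bx-\ba)\|^2+\eta\,g\big(Q(\bx-\ba)\big).
\end{equation}
The first term is strongly multiconvex, and $\|\nabla^2g\|\le C_0$.
So there is a rational $\eta>0$, independent of $\A$, such that $f$ is strongly multiconvex and $3\eta C_0<2$.

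Write $\bz=Q(\bx-\ba)$.
Since $P$ and $Q$ together form an invertible matrix, $\nabla f(\bx)=0$ holds exactly when $P(\bx-\ba)=0$ and $\bz\in K$.
These points are the zeros of $f\ge0$, and they lie in $Z$.
For $\bx\notin Z$ we have
\begin{equation*}
	\langle\nabla f(\bx),\bx-\ba\rangle=2\|P(\bx-\ba)\|^2+\eta\langle\nabla g(\bz),\bz\rangle>0 .
\end{equation*}
Indeed, if $\|\bz\|>3$, the second term is positive.
Otherwise the first term exceeds $2$ and the second is at least $-3\eta C_0$.
Hence no boundary point of $\R$ is critical, and Property~2 follows.

Put $q_i(\bx)=b_i(Q(\bx-\ba))$.
Then $\sigma q_i>1$ on $\CRIT(f)$ if $(i,\sigma)$ is listed.
From the coefficients of $q_i$, compute $M_i\in\NN$ such that $\|\nabla q_i\|\le2^{M_i}$ at all points within distance $1$ of $\R$.
This gives \eqref{equ:Decode}.
The statements on the computability of $f$ follow from Lemma~\ref{lem:Aux}.
\end{proof}

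By \eqref{equ:Decode}, every approximating sequence $(\bx_M)$ for $\CRIT(f)$ yields the solution
\begin{equation}
\label{equ:Solution}
	\xi(i)=\operatorname{sign}q_i(\bx_{M_i})
\end{equation}
of $\A$, where $\operatorname{sign}0=1$.
Only rational arithmetic is needed to evaluate it.

\begin{proof}[Proof of Theorem~\ref{thm:Reduction}]
Bisect $[0,1]^d$ repeatedly, always along the first longest edge, and enumerate the resulting closed rectangles as $W_0,W_1,\dots$.
Let $W_i^{1}$ and $W_i^{-1}$ be the two halves of $W_i$.
List $(i,\sigma)$ as soon as the inequality
\begin{equation*}
	\min_{W_i^{\sigma}}h<\min_{W_i^{-\sigma}}h
\end{equation*}
has been verified.
By (F1), this defines a sign problem computable from the description of $h$.
The first machine applies Lemma~\ref{lem:Lift} to it.

The second machine computes a solution $\xi$ by \eqref{equ:Solution}.
It starts with the whole cube and always passes from $W_i$ to $W_i^{\xi(i)}$.
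This never changes the minimum of $h$: either the two halves have the same minimum, or the better half is listed and hence chosen.
The rectangles shrink at a known rate, and their common point is a global minimizer.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:Main}]
Identify $\NN$ with $\NN^2$ by a computable bijection.
List $((e,k),\sigma)$ when the $e$th Turing machine halts on input $k$ with output $\sigma\in\{-1,1\}$.
This is a computable sign problem $\A_*$.
Let $f_*$ be the function that Lemma~\ref{lem:Lift} gives for it.
Properties~1--3 hold by that lemma.

No solution $\xi$ of $\A_*$ is computable.
Otherwise some machine $e$ would compute $k\mapsto-\xi(k,k)$, and then $\xi(e,e)=-\xi(e,e)$.
With \eqref{equ:Solution}, this proves Property~4.

Suppose a machine as in Property~5 exists.
Given $i$, simulate it on input $M_i$ for all random strings, until runs of total probability more than $2/3$ have produced an output.
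Let $\xi(i)$ be the weighted majority of the signs of $q_i$ at these outputs, with ties resolved as $1$.
If $(i,\sigma)$ is listed, the runs with sign $-\sigma$ have probability at most $1/4$ by \eqref{equ:Decode}, and so $\xi(i)=\sigma$.
Thus $\xi$ is a computable solution, which is impossible.

Finally, let $h$ be computable.
The pairs listed for $h$ in the proof of Theorem~\ref{thm:Reduction} form the graph of a partial function computed by some machine $e$.
If $\xi$ solves $\A_*$, then $k\mapsto\xi(e,k)$ solves the sign problem of $h$, and the bisection gives a minimizer.
This is Property~6.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:GS}]
The first statement follows from Lemma~\ref{lem:GS} and Property~2.
The iterates are computable from $\bx^{(0)}$.
So a machine that finds the indices $k$ yields an approximating sequence for $\CRIT(f_*)$ that is computable from $\bx^{(0)}$.
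For computable $\bx^{(0)}$ this contradicts Property~4.

For the remaining claim we use the familiar density argument, cf.\ \cite{JockuschSoare}.
The initial vectors for which a fixed machine succeeds for all $M$ form a Borel set.
If it had positive measure, it would fill at least $3/4$ of some dyadic cube in $\R$.
Drawing the digits of a point of this cube at random would then contradict Property~5.
Since there are only countably many machines, the claim follows.
\end{proof}

\subsection{Block structures that guarantee a computable critical point}

Condition \eqref{equ:Blocks} cannot be weakened.

\begin{theorem}
\label{thm:OneVariable}
Let $\R=\R'\times[a,b]$ be a computable rectangle, and let $f\in\Cc^1(\R)$ be such that $f(\cdot,t)$ is convex on $\R'$ for every $t\in[a,b]$.
Then $f$ has a computable critical point.
\end{theorem}

The case $m=1$, in which $\R'$ is a point, is included.
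Together with Theorem~\ref{thm:Main}, we obtain a complete classification.

\begin{corollary}
\label{cor:Blocks}
Every multiconvex $f\in\Cc^1(\R)$ has a computable critical point if and only if $m-\max_\ell n_\ell\le1$.
\end{corollary}

\begin{proof}[Proof of Theorem~\ref{thm:OneVariable}]
Let $v(t)=\min_{\bx\in\R'}f(\bx,t)$, let $X(t)$ be the set where this minimum is attained, and let
\begin{equation*}
	\Delta(t)=\{\partial_tf(\bx,t):\bx\in X(t)\}.
\end{equation*}
For computable $t$, the set $X(t)$ is compact, convex, and effectively closed.
Its computable points are therefore dense in it; this is the convex case of Theorem~\ref{thm:Retract} below, whose proof is independent of this section.
In particular, it suffices to find a computable $t$ with $\Delta(t)=\{0\}$.

For $t<t'$, $\bx\in X(t)$, and $\bx'\in X(t')$, we have
\begin{equation*}
	f(\bx',t')-f(\bx',t)\le v(t')-v(t)\le f(\bx,t')-f(\bx,t).
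\end{equation*}
With a nondecreasing modulus of continuity $\omega$ of $\partial_tf$, this gives
\begin{equation}
\label{equ:Slopes}
	\max\Delta(t')-\omega(t'-t)\ \le\ \frac{v(t')-v(t)}{t'-t}\ \le\ \min\Delta(t)+\omega(t'-t).
\end{equation}

We first dispose of some special cases.
If $v$ is constant on an interval, then \eqref{equ:Slopes} gives $\Delta(t)=\{0\}$ at its rational interior points.
If $\Delta(a)$ equals $\{0\}$ or contains a positive number, then some computable $\bx\in X(a)$ has $\partial_tf(\bx,a)\ge0$, and $(\bx,a)$ is critical.
The endpoint $b$ is treated symmetrically.
So we may assume that $v$ is constant on no interval and that $\min\Delta(a)<0<\max\Delta(b)$.

Call a rational $t\in(a,b)$ \emph{falling} if $\max\Delta(t)<0$, and \emph{rising} if $\min\Delta(t)>0$.
Both properties are semidecidable by (F1).
For example, $t$ is falling exactly when $\max\{f(\bx,t)-v(t),\,-\partial_tf(\bx,t)\}$ is positive on $\R'$.

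If $t_1<t_2$ and $v(t_1)>v(t_2)$, then $(t_1,t_2)$ contains a falling point.
To see this, move $t_1,t_2$ slightly inward to rational points, so that the difference quotient of $v$ is still some $-c<0$.
Divide the interval at rational points into pieces of a length $\delta$ with $\omega(\delta)<c$.
On one piece the difference quotient is at most $-c$, and its right endpoint is falling by \eqref{equ:Slopes}.
In the same way, $v(t_1)<v(t_2)$ yields a rising point in $(t_1,t_2)$.

Call $[\alpha,\beta]$ a \emph{bracket} if $\min\Delta(\alpha)<0<\max\Delta(\beta)$.
By \eqref{equ:Slopes}, the minimum of $v$ on a bracket is attained at an interior point $t_0$.
Since $v$ is constant on no interval, it takes larger values arbitrarily close to $t_0$ on both sides.
Hence there are a falling $\alpha'$ and a rising $\beta'$ with $\alpha<\alpha'<\beta'<\beta$ and with $\beta'-\alpha'$ as small as we wish.
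Such a pair can be found by search, and it is again a bracket.

Starting from $[a,b]$, we thus compute brackets $[\alpha_k,\beta_k]$ of length at most $2^{-k}$, each in the interior of the preceding one.
Their common point $t_*$ is computable and satisfies $\alpha_k<t_*<\beta_k$.
Applying \eqref{equ:Slopes} to $(\alpha_k,t_*)$ and to $(t_*,\beta_k)$ gives
\begin{equation*}
	-2\omega(2^{-k})\le\min\Delta(t_*)\le\max\Delta(t_*)\le2\omega(2^{-k})
\end{equation*}
for all $k$.
So $\Delta(t_*)=\{0\}$.
\end{proof}

% =====================================================================
\section{Existence of computable minimizers}
\label{sec:Minimizers}

We now give a positive answer to Question~\ref{q:KL}.
No convexity is assumed in this section, and the dimension is arbitrary.

\begin{theorem}
\label{thm:KL}
Let $f\in\Cc(\R)$ and $\widehat\bx\in\MIN(f)$.
Assume one of the following.
\begin{enumerate}
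\item
There is a continuous map $T:\R\to\R$ that fixes all points of $\MIN(f)$ and whose iterates $T^k$ converge uniformly on a neighborhood of $\widehat\bx$ in $\R$, with all limits in $\MIN(f)$.
\item
$f$ has a Lipschitz continuous gradient and the KL property at $\widehat\bx$.
\end{enumerate}
Then every neighborhood of $\widehat\bx$ contains a computable global minimizer of $f$.
\end{theorem}

\begin{remark}
Only $f$ is assumed to be computable.
The map $T$, its rate of convergence, and the function $\varphi$ in \eqref{equ:KL} are arbitrary.
For a strongly multiconvex $f$, one may take for $T$ a Gauss--Seidel sweep.
The point $\widehat\bx$ itself need not be computable.
This is illustrated by the endpoints of the segment of minimizers in \cite[Theorem~5.1]{BPP}.
\end{remark}

The computable minimizer is not obtained by running the iteration.
The iteration only gives information on the shape of $\MIN(f)$, and the next theorem turns this into an algorithm.

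\begin{theorem}
\label{thm:Retract}
Let $K\subset\RN^m$ be compact and effectively closed, and let $U$ be an open set that meets $K$.
Suppose there is a continuous map $\psi:U\to K$, not necessarily computable, with $\psi(\bx)=\bx$ for all $\bx\in K\cap U$.
Then the computable points are dense in $K\cap U$.
In particular, computable points are dense in every effectively closed compact neighborhood retract in $\RN^m$.
\end{theorem}

\begin{proof}
The hypothesis passes to open subsets of $U$ that meet $K$, so it suffices to find one computable point in $K\cap U$.
All homology and cohomology groups have coefficients in the field $\FF$.
For open $V\subset U$, put
\begin{equation*}
	\HH_j(V)=H_j(V,V\setminus K).
\end{equation*}
If this group is nonzero, then $V$ meets $K$.
We shall show that a nonzero class can be localized in arbitrarily small boxes, and that a machine can recognize such boxes.

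\emph{Step 1: Localization.}
Let $\bp\in K\cap U$.
The triple $(U,U\setminus\{\bp\},U\setminus K)$ gives the exact sequence
\begin{equation*}
	\HH_m(U)\longrightarrow H_m(U,U\setminus\{\bp\})\cong\FF\longrightarrow\HH_{m-1}(U\setminus\{\bp\}).
\end{equation*}
So the groups $\HH_j(V)$ do not all vanish.
From now on, let $j$ be the least degree such that $\HH_j(V)\ne0$ for some open $V\subset U$.
For open $V_1,V_2\subset U$, the relative Mayer--Vietoris sequence contains
\begin{equation*}
	\HH_j(V_1)\oplus\HH_j(V_2)\longrightarrow\HH_j(V_1\cup V_2)\longrightarrow\HH_{j-1}(V_1\cap V_2)=0 .
\end{equation*}
By induction, and because chains have compact support, we obtain:
\begin{enumerate}
\item[($*$)] If an open set $V\subset U$ is a union of open sets $V_\lambda$, then $\HH_j(V)$ is generated by the images of the groups $\HH_j(V_\lambda)$.
\end{enumerate}
Take $V$ with $\HH_j(V)\ne0$.
By ($*$), there is a rational box $W_0$ with $\overline{W_0}\subset V$ such that $\HH_j(W_0)\to\HH_j(V)$ is nonzero.
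Choose a rational box $W$ with $\overline{W_0}\subset W$ and $\overline W\subset V$.
Then
\begin{equation*}
	\Gamma=\text{image of}\ \HH_j(W_0)\to\HH_j(W)
\end{equation*}
is nonzero.

\emph{Step 2: The group $\Gamma$ is finite.}
This is an instance of a classical finiteness property, cf.\ \cite{Wilder}, and it is the only place where $\psi$ is used.
For compact $L\subset K$, Alexander duality \cite[VIII.7.2]{Dold} gives an isomorphism
\begin{equation*}
	\check H^{m-j}(K,L)\cong H_j(\RN^m\setminus L,\RN^m\setminus K)
\end{equation*}
with \v{C}ech cohomology on the left, natural with respect to inclusions.
For $L=K\setminus W$, the right side equals $\HH_j(W)$ by excision, and similarly for $W_0$.
Thus $\Gamma$ is isomorphic to the image of
\begin{equation}
\label{equ:Cech}
	\check H^{m-j}(K,K\setminus W_0)\longrightarrow\check H^{m-j}(K,K\setminus W)\cong\check H^{m-j}(K\cap\overline W,K\cap\partial W),
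\end{equation}
where the isomorphism is excision for compact pairs.

Subdivide $\overline W$ by a fine grid, and let $N$ be the union of the closed cells in $\partial W$ that meet $K$.
The map $\psi$ is uniformly continuous on $\overline W$ and fixes $K\cap\partial W$, and $\partial W$ has positive distance from $W_0$.
So $\psi(N)\subset K\setminus W_0$ if the grid is fine enough.
The inclusion that induces \eqref{equ:Cech} then factors as
\begin{equation*}
	(K\cap\overline W,K\cap\partial W)\ \subset\ (\overline W,N)\ \xrightarrow{\ \psi\ }\ (K,K\setminus W_0).
\end{equation*}
The middle term is a pair of finite complexes, whose cohomology over $\FF$ is finite.
Hence $\Gamma$ is finite.

\emph{Step 3: The algorithm.}
Call a rational box $W'\subset W_0$ \emph{essential} if $\HH_j(W')\to\HH_j(W)$ is nonzero.
The box $W_0$ is essential, and every essential box meets $K$.
By ($*$), every essential box contains essential boxes of arbitrarily small diameter.

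Being essential is semidecidable.
Indeed, the homology of a pair of open subsets of $\RN^m$ can be computed with chains of affine simplices with rational vertices, by subdivision and simplicial approximation.
Such a chain $c$ is a relative cycle if the simplices of $\partial c$ avoid $K$.
Two relative cycles $c,c'$ in $W$ define the same class in $\HH_j(W)$ if and only if, for some rational chain $e$ in $W$, all simplices of $c+c'+\partial e$ avoid $K$.
Both conditions are semidecidable by (F2).
By Step~2, we can store in the program finitely many rational cycles $c_1,\dots,c_s$ that represent the nonzero elements of $\Gamma$.
The image of $\HH_j(W')$ lies in $\Gamma$.
Therefore $W'$ is essential exactly when some rational relative cycle in $W'$ defines the same class in $\HH_j(W)$ as one of $c_1,\dots,c_s$.
This is semidecidable.

By search, we now obtain a computable sequence $W_0\supset W_1\supset\cdots$ of essential boxes, where $W_k$ has diameter at most $2^{-k}$ for $k\ge1$.
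Their closures have a computable common point.
It lies in $\overline{W_0}\subset U$, and it lies in $K$ because $K$ is closed and meets every $W_k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:KL}]
The set $K=\MIN(f)$ is compact, and it is effectively closed by (F1).
Let $\Pi$ be the nearest-point projection onto $\R$.
Under Assumption~1, the map $\psi=\lim_kT^k\circ\Pi$ is continuous on an open neighborhood $U$ of $\widehat\bx$ in $\RN^m$, takes values in $K$, and fixes $K\cap U$.
So Theorem~\ref{thm:Retract} applies.

We show that Assumption~2 implies Assumption~1.
This is the retraction argument of {\L}ojasiewicz and Kurdyka \cite{Kurdyka}, carried out with the discrete length estimate of \cite{ABS}.
We may suppose that $f(\widehat\bx)=0$, and that $\varepsilon$ is so small that $f<\tau$ on $E=\{\bx\in\R:\|\bx-\widehat\bx\|<\varepsilon\}$.
Let $L>0$ be a Lipschitz constant of $\nabla f$, and put $T\bx=\Pi(\bx-\nabla f(\bx)/L)$.
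The fixed points of $T$ are the critical points.
Since $L(\bx-T\bx)-\nabla f(\bx)\in N_\R(T\bx)$, we have
\begin{align*}
	f(\bx)-f(T\bx)&\ge\tfrac L2\|\bx-T\bx\|^2,\\
	\dist\big(-\nabla f(T\bx),N_\R(T\bx)\big)&\le2L\|\bx-T\bx\| .
\end{align*}

For $\bx\in E$, write $\bx_k=T^k\bx$, $d_k=\|\bx_{k+1}-\bx_k\|$, and $\varphi_k=\varphi(f(\bx_k))$.
If $k\ge1$, $\bx_k\in E$, and $f(\bx_k)>0$, then the two inequalities, the concavity of $\varphi$, and \eqref{equ:KL} give $d_k^2\le4d_{k-1}(\varphi_k-\varphi_{k+1})$.
Hence
\begin{equation*}
	2d_k\le d_{k-1}+4(\varphi_k-\varphi_{k+1}).
\end{equation*}
This also holds if $f(\bx_k)=0$, since then $d_k=0$.
As long as $\bx_1,\dots,\bx_n\in E$, summation yields
\begin{equation}
\label{equ:Length}
	\sum_{k=0}^nd_k\le2d_0+4\varphi_0\le\lambda(f(\bx)),
	\qquad \lambda(s)=2\sqrt{2s/L}+4\varphi(s).
\end{equation}

Choose a compact neighborhood $E_0\subset E$ of $\widehat\bx$ in $\R$ on which $\|\bx-\widehat\bx\|+\lambda(f(\bx))<\varepsilon$.
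By \eqref{equ:Length} and induction, every orbit that starts in $E_0$ stays in $E$ and converges to a critical point in $E$.
By \eqref{equ:KL}, $f$ vanishes at this point.
So $f\circ T^k$ decreases to $0$ on $E_0$, and it does so uniformly by Dini's theorem.
Applied from the index $k$ on, \eqref{equ:Length} bounds the distance from $T^k\bx$ to its limit by $\lambda(f(T^k\bx))$.
Thus $T^k$ converges uniformly on $E_0$.
\end{proof}

% =====================================================================
\section{Extensions}
\label{sec:Extensions}

If no convexity is required, two variables suffice.
Let $g$ be the function of Lemma~\ref{lem:Aux} for the sign problem $\A_*$.
On the square $[-4,4]^2$, its critical set is $K$, and the same proof shows that it has Properties~2--6 of Theorem~\ref{thm:Main}.
By Theorem~\ref{thm:OneVariable}, there is no such function of one variable.

The constraint $\bx\in\R$ plays no role in the negative results.
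Formula \eqref{equ:f} defines a coercive, strongly multiconvex function on $\RN^m$ with the same critical points.
Theorem~\ref{thm:KL} also applies to local minimizers.
Suppose that $f\in\Cc(\R)$ has a Lipschitz gradient and the KL property at a local minimizer $\widehat\bx$.
Restricting $f$ to a small computable rectangle that is a neighborhood of $\widehat\bx$ in $\R$ shows that $\widehat\bx$ is a limit of computable local minimizers.

The positive results have two limitations that cannot be removed.
First, they provide an algorithm for each single function, and not one algorithm for all functions.
The latter is already impossible for convex functions of one variable, by \cite[Theorem~4.1]{BPP}.
Second, Theorem~\ref{thm:Retract} needs finite dimension, cf.\ \cite{Neumann}.
In $\ell^2$, consider the vectors with $|x_i|\le2^{-i}$ for all $i$ and $x_i=\sigma2^{-i}$ for all pairs $(i,\sigma)$ listed in $\A_*$.
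They form an effectively closed compact convex set, and each of its points computes a solution of $\A_*$.

% =====================================================================
\section{Summary and discussion}
\label{sec:Summary}

It is common to make a nonconvex problem tractable by asking only for a critical point, by exploiting convexity in each block, or by proving that all critical points are globally optimal.
Theorems~\ref{thm:Main} and~\ref{thm:Reduction} show that these three steps together, even with a polynomial-time $\C^\infty$ objective, do not provide a guarantee on the distance to a solution.
The obstruction applies to every algorithm and not only to the Gauss--Seidel method.
It appears as soon as two variables lie outside the largest block, and never earlier.
Guarantees on the objective value remain available: one can stop the iteration for $f_*$ once $f_*(\bx^{(k)})<2^{-M}$ has been verified.

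In the examples of \cite{BPP}, computable minimizers exist next to the non-computable ones.
Theorem~\ref{thm:KL} shows that this is the only possible situation within the KL theory of smooth optimization.
There, a particular method may converge non-effectively, but some algorithm always computes a minimizer.

For $f_*$, it follows that the KL property fails at every minimizer, and that the Gauss--Seidel iterates do not converge uniformly near any minimizer.
We have proved that the iterates approach the set $\MIN(f_*)$, and we do not claim that each sequence of iterates has a single limit.
Whether this can be added to the properties in Theorem~\ref{thm:Main} is left open.

% =====================================================================
\appendix
\section{An auxiliary function}
\label{sec:Aux}

This appendix constructs the function $g$ used in \eqref{equ:f}.
The main point is to pass from one folded disc to the next without creating a critical point in between.

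\begin{lemma}
\label{lem:Aux}
Let $\Phi_n$ and $K$ be obtained from a sign problem $\A$ by Lemma~\ref{lem:Discs}.
Then $K$ is a nonempty compact subset of $B_1$, and there is a function $g\in\C^\infty(\RN^2)$ with the following properties.
\begin{enumerate}
\item $g\ge0$, and $\{g=0\}=\{\nabla g=0\}=K$.
\item $\nabla g(\bz)=2\bz$ for $\|\bz\|>3$.
\item $\|\nabla g\|\le C_0$ on $B_3$ and $\|\nabla^2g\|\le C_0$ on $\RN^2$, with $C_0$ independent of $\A$.
\item A description of $g$ on any computable rectangle is computable from $\A$.
\item If $\A$ is computable, then $g$ and each of its partial derivatives are computable in polynomial time on every such rectangle.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\rho_n=\|\Phi_n^{-1}\|^2$, which is a rational polynomial, and consider the compact sets
\begin{equation*}
	D_n=\{\rho_n\le9\},\qquad
	\Sigma_n=\{1\le\rho_n\le9\},\qquad
	\Omega_n=\{\rho_n\le4,\ \rho_{n+1}\ge4\}.
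\end{equation*}
By \eqref{equ:Nested}, $D_{n+1}\subset\{\rho_n<1\}$.
So $K=\bigcap_nD_n$ is a nonempty compact subset of $B_1$.

\emph{Step 1: Transition polynomials.}
For every $n$, we compute a rational polynomial $p_n$ such that
\begin{enumerate}
\item[(i)] $p_n>1$ on $\{\rho_n=9\}$, \ $p_n<0$ on $\{\rho_{n+1}\le1\}$, \ and $0<p_n<1$ on $\Omega_n$;
\item[(ii)] $\nabla p_n\ne0$ on $\Omega_n$;
\item[(iii)] $\langle\nabla p_n,\nabla\rho_j\rangle>0$ on $\Sigma_j$ for $j=n$ and $j=n+1$.
\end{enumerate}
These conditions are decidable by (F3).
They are open in $\C^1(B_3)$, where the rational polynomials are dense.
So a search finds $p_n$, provided that some smooth function satisfies (i)--(iii).

To obtain such a function, we use the disc theorem of Palais and Cerf \cite[Chapter~8, Theorem~3.1]{Hirsch}.
It implies that two smooth embeddings of a closed disc into a connected oriented surface without boundary differ by a compactly supported diffeomorphism, provided both preserve or both reverse the orientation.
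The map $\Theta=\Phi_n^{-1}\circ\Phi_{n+1}$ embeds $B_3$ into $\inte B_1$.
Hence there are an orthogonal matrix $O$ and a diffeomorphism $\Psi$ of $\RN^2$, equal to the identity outside a compact subset of $\inte B_1$, with
\begin{equation*}
	\Psi(\Theta(\bz))=\tfrac14\,O\bz\qquad\text{for all}\ \bz\in B_3 .
\end{equation*}
Let $u=\|\Psi\circ\Phi_n^{-1}\|^2$.
Then $u=\rho_n$ on $\{\rho_n\ge1\}$ and $u=\rho_{n+1}/16$ on $D_{n+1}$.
Its gradient vanishes only where $u=0$.
Since $\Psi$ is a bijection that preserves $B_2$, we have $\Omega_n=\{\frac14\le u\le4\}$.
Therefore $(u-\frac18)/4$ satisfies (i)--(iii).

\emph{Step 2: Definition of $g$.}
Let $\chi=0$ on $(-\infty,0]$, $\chi=1$ on $[1,\infty)$, and
\begin{equation*}
	\chi(t)=\frac{\mathrm{e}^{-1/t}}{\mathrm{e}^{-1/t}+\mathrm{e}^{-1/(1-t)}},\qquad 0<t<1 .
\end{equation*}
This function is smooth, $\chi'>0$ on $(0,1)$, and each of its derivatives is computable in polynomial time.
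Put $F_{-1}(\bz)=\|\bz\|^2\chi(\|\bz\|^2-1)$.
For $n\ge0$, put $F_n=\chi\circ p_n$ on $D_n$ and $F_n=1$ elsewhere.
By (i), $F_n$ is smooth and vanishes on $\{\rho_{n+1}\le1\}$.

Compute an integer $N_n\ge1$ that bounds the absolute values of all partial derivatives of $F_n$ of order at most $n+2$.
Fix a machine that reads $\A$ and writes out $(\rho_n,p_n,N_n)$ for $n=0,1,\dots$, with polynomials given by their full lists of coefficients.
Let $t_n$ be the number of steps after which it has finished the $n$th triple.
Define
\begin{equation}
\label{equ:g}
	g=F_{-1}+\sum_{n=0}^\infty\frac{2^{-t_n-n-1}}{N_n}\,F_n .
\end{equation}
The derivatives of order at most $n+2$ of the $n$th term are bounded by $2^{-t_n-n-1}$.
So the series and all its derivatives converge uniformly at a known rate.
Each derivative of each term has a computable Lipschitz bound and can be evaluated at rational points, where membership in $D_n$ is decidable.
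This proves smoothness and Properties~3 and~4.
Property~2 holds because all $F_n$ with $n\ge0$ are constant outside $B_3$.

\emph{Step 3: Critical points.}
All terms of \eqref{equ:g} are nonnegative and vanish on $K$.
Hence $K\subset\{g=0\}\subset\{\nabla g=0\}$.
By Property~2, it remains to show that $\nabla g(\bz)\ne0$ for $\bz\in D_0\setminus K$.
Let $j$ be the largest index with $\bz\in D_j$.
Near $\bz$, we have $F_n=1$ for $n>j$ and $F_n=0$ for $n<j-1$.
So only $F_{j-1}$ and $F_j$ contribute to $\nabla g(\bz)$.

If $\rho_j(\bz)<1$, then $F_{j-1}$ also vanishes near $\bz$.
Moreover $\bz\in\Omega_j$, so $\nabla F_j(\bz)\ne0$ by (i) and (ii).

Otherwise $\bz\in\Sigma_j$.
By (iii) and the definition of $F_{-1}$, both $\nabla F_{j-1}(\bz)$ and $\nabla F_j(\bz)$ have a nonnegative inner product with $\nabla\rho_j(\bz)$.
If $\rho_j(\bz)\le4$, then $\bz\in\Omega_j$, and the second product is positive by (i).
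If $\rho_j(\bz)\ge4$, the first product is positive: for $j\ge1$ because $\bz\in\Omega_{j-1}$, and for $j=0$ because $\nabla F_{-1}(\bz)=2\bz$.
In every case $\nabla g(\bz)\ne0$, which proves Property~1.

\emph{Step 4: Running time.}
Let $\A$ be computable, so that $t_n$ may include the time for generating $\A$.
Fix a partial derivative of order $k\ge0$.
The terms of \eqref{equ:g} with $n<k$ are finitely many fixed functions and are built into the program.
To evaluate the derivative at a rational point within $2^{-M}$, run the machine of Step~2 for $M+1$ steps.
The terms with $n\ge k$ that it has not finished contribute at most $2^{-M-1}$ in total.
There are at most $M+1$ finished terms, and their data have length $O(M)$.
Each is evaluated by exact rational arithmetic and by evaluating $\chi,\chi',\dots,\chi^{(k)}$ to polynomially many digits.
This takes time polynomial in $M$ and in the length of the rational point.
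Since the derivative is Lipschitz continuous on the rectangle, Property~5 follows.
\end{proof}

% =====================================================================
\begin{thebibliography}{99}

\bibitem{AhmadiHall}
{\sc A.~A. Ahmadi and G.~Hall}, {\em On approximate computation of critical points}, preprint (2026), arXiv:2601.21917.

\bibitem{AmirHoyrup}
{\sc D.~E. Amir and M.~Hoyrup}, {\em Strong computable type}, Computability, 12 (2023), pp.~227--269.

\bibitem{ABS}
{\sc H.~Attouch, J.~Bolte, and B.~F. Svaiter}, {\em Convergence of descent methods for semi-algebraic and tame problems: proximal algorithms, forward--backward splitting, and regularized Gauss--Seidel methods}, Math. Program., 137 (2013), pp.~91--129.

\bibitem{Baigger}
{\sc G.~Baigger}, {\em Die Nichtkonstruktivit\"at des Brouwerschen Fixpunktsatzes}, Arch. Math. Logik Grundlag., 25 (1985), pp.~183--188.

\bibitem{BPP}
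{\sc H.~Boche, V.~Pohl, and H.~V. Poor}, {\em Iterative optimization of multidimensional functions on Turing machines under performance guarantees}, preprint (2025), arXiv:2501.13038.

\bibitem{BSP}
{\sc H.~Boche, R.~F. Schaefer, and H.~V. Poor}, {\em Algorithmic computability and approximability of capacity-achieving input distributions}, IEEE Trans. Inf. Theory, 69 (2023), pp.~5449--5462.

\bibitem{BoltePauwels}
{\sc J.~Bolte and E.~Pauwels}, {\em Curiosities and counterexamples in smooth convex optimization}, Math. Program., 195 (2022), pp.~553--603.

\bibitem{BLMP}
{\sc V.~Brattka, S.~Le~Roux, J.~S. Miller, and A.~Pauly}, {\em Connected choice and the Brouwer fixed point theorem}, J. Math. Log., 19 (2019), 1950004.

\bibitem{Dold}
{\sc A.~Dold}, {\em Lectures on Algebraic Topology}, 2nd ed., Springer-Verlag, Berlin, 1980.

\bibitem{FGHS}
{\sc J.~Fearnley, P.~Goldberg, A.~Hollender, and R.~Savani}, {\em The complexity of gradient descent: $\mathrm{CLS}=\mathrm{PPAD}\cap\mathrm{PLS}$}, J. ACM, 70 (2023), Art.~7.

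\bibitem{Grippo}
{\sc L.~Grippo and M.~Sciandrone}, {\em On the convergence of the block nonlinear Gauss--Seidel method under convex constraints}, Oper. Res. Lett., 26 (2000), pp.~127--136.

\bibitem{Hirsch}
{\sc M.~W. Hirsch}, {\em Differential Topology}, Springer-Verlag, New York, 1976.

\bibitem{IljazovicValidzic}
{\sc Z.~Iljazovi\'c and L.~Valid\v{z}i\'c}, {\em Computable neighbourhoods of points in semicomputable manifolds}, Ann. Pure Appl. Logic, 168 (2017), pp.~840--859.

\bibitem{JockuschSoare}
{\sc C.~G. Jockusch, Jr. and R.~I. Soare}, {\em $\Pi^0_1$ classes and degrees of theories}, Trans. Amer. Math. Soc., 173 (1972), pp.~33--56.

\bibitem{Kihara}
{\sc T.~Kihara}, {\em Incomputability of simply connected planar continua}, Computability, 1 (2012), pp.~131--152.

\bibitem{Ko}
{\sc K.-I. Ko}, {\em Complexity Theory of Real Functions}, Birkh\"auser, Boston, 1991.

\bibitem{Kurdyka}
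{\sc K.~Kurdyka}, {\em On gradients of functions definable in o-minimal structures}, Ann. Inst. Fourier, 48 (1998), pp.~769--783.

\bibitem{LBK}
{\sc Y.~Lee, H.~Boche, and G.~Kutyniok}, {\em Computability of optimizers}, IEEE Trans. Inf. Theory, 70 (2024), pp.~2967--2983.

\bibitem{LeRouxZiegler}
{\sc S.~Le~Roux and M.~Ziegler}, {\em Singular coverings and non-uniform notions of closed set computability}, Math. Log. Q., 54 (2008), pp.~545--560.

\bibitem{Miller}
{\sc J.~S. Miller}, {\em Effectiveness for embedded spheres and balls}, Electron. Notes Theor. Comput. Sci., 66 (2002), pp.~127--138.

\bibitem{Neumann}
{\sc E.~Neumann}, {\em Computational problems in metric fixed point theory and their Weihrauch degrees}, Log. Methods Comput. Sci., 11(4) (2015).

\bibitem{Orevkov}
{\sc V.~P. Orevkov}, {\em A constructive mapping of the square onto itself displacing every constructive point}, Soviet Math. Dokl., 4 (1963), pp.~1253--1256.

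\bibitem{PourEl}
{\sc M.~B. Pour-El and J.~I. Richards}, {\em Computability in Analysis and Physics}, Springer-Verlag, Berlin, 1989.

\bibitem{Specker}
{\sc E.~Specker}, {\em Der Satz vom Maximum in der rekursiven Analysis}, in Constructivity in Mathematics, A.~Heyting, ed., North-Holland, Amsterdam, 1959, pp.~254--265.

\bibitem{Tarski}
{\sc A.~Tarski}, {\em A Decision Method for Elementary Algebra and Geometry}, 2nd ed., University of California Press, Berkeley, 1951.

\bibitem{Weihrauch}
{\sc K.~Weihrauch}, {\em Computable Analysis}, Springer-Verlag, Berlin, 2000.

\bibitem{Wilder}
{\sc R.~L. Wilder}, {\em Topology of Manifolds}, Amer. Math. Soc. Colloq. Publ. 32, New York, 1949.

\bibitem{XuYin}
{\sc Y.~Xu and W.~Yin}, {\em A block coordinate descent method for regularized multiconvex optimization with applications to nonnegative tensor factorization and completion}, SIAM J. Imaging Sci., 6 (2013), pp.~1758--1789.

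\end{thebibliography}

\end{document}
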